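\documentclass{article}

\title{A short proof of consistency and asymptotic normality for approximately unbiased jackknife IV estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[toc,page]{appendix}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords: }} #1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
The estimators UOJIVE1 and UOJIVE2 of \citet{wang} are designed to reduce the bias of overidentified TSLS. Wang's main result is that both are consistent and asymptotically normal when the number of instruments is fixed. This paper derives that result from one deterministic fact: the matrix defining either estimator approaches the TSLS projection matrix in Frobenius norm. The Cauchy--Schwarz inequality then gives both conclusions for both estimators at once. The proof needs only second moments of the errors. It also needs no separate leverage condition, because that condition follows from the other hypotheses.
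\end{abstract}
\keywords{Instrumental variables (IV), jackknife IV estimator (JIVE), k-class estimator, leverage, asymptotic equivalence}

\section{Introduction}
Two-stage least squares (TSLS) is biased in overidentified models because each observation helps to predict itself in the first stage. The size of this contribution is the observation's leverage. The jackknife estimators of \citet{ph} and \citet{aik} delete it, and \citet{ad} correct part of the bias that remains. \citet{wang} continues this line with UOJIVE1 and UOJIVE2. Theorems 6.1--6.4 of that paper state that, with a fixed number of instruments, both are consistent and have the same normal limit as TSLS.

Wang's proof, the only one I know for these estimators, has six lemmas, one for each of three limits and two estimators. Each lemma splits a matrix product into three sums. The remainders are controlled by a further lemma on the maximum of $N$ random variables. This calls for $1+\delta$ or $2+\delta$ moments of products such as $\eta_i'\epsilon_i$, where $\eta_i$ and $\epsilon_i$ are the errors of the two stages. The proof for UOJIVE1 also assumes that the leverages stay away from one.

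This paper compares whole matrices instead. If a nonrandom matrix $A$ has Frobenius norm tending to zero, then the entire vector $A\epsilon$ tends to zero in mean square. Hence $X'A\epsilon$ is negligible compared with $\norm{X}$, however $X$ and $\epsilon$ depend on each other. Each UOJIVE differs from TSLS by such a matrix. The decomposition into sums, the lemma on random maxima, the higher moments and the separate consistency arguments all become unnecessary.

Comparison with TSLS is an old idea. \citet{aik} show that their JIVEs are first-order equivalent to TSLS. The same is classical for k-class estimators with $\sqrt N(k-1)\to0$; see \citet{amemiya} and \citet[Section 3]{kang}. The criterion used here is the matrix form of the latter condition. The two facts about leverage that I use are also standard. Leverages sum to the number of instruments, which Wang uses too, and their maximum tends to zero in a regular fixed design.

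Section \ref{sec setup} gives the model and the estimators. Section \ref{sec asymptotic} proves the main result and, for completeness, treats Wang's many-instrument theorem. Section \ref{sec conclusion} concludes. The approximate bias calculations that motivate the estimators are not needed and are not revisited.

\section{Model setup and existing estimators}\label{sec setup}
\subsection{Linear model setup}
The model is
\begin{equation*}
y=X\beta+\epsilon,\qquad X=Z\pi+\eta,
\end{equation*}
where $X$ is $N\times L$ and $Z$ is a nonrandom $N\times K$ matrix of rank $K$. Controls are columns of both $X$ and $Z$, and the matching columns of $\eta$ are zero. A subscript $i$ denotes a row. The rows $(\epsilon_i,\eta_i)$ are i.i.d.\ with mean zero and finite second moments, and $\sigma_\epsilon^2=E[\epsilon_i^2]>0$.

Throughout, $\norm{A}=\sqrt{\operatorname{tr}(A'A)}$ is the Frobenius norm. It satisfies the Cauchy--Schwarz inequality $\norm{AB}\le\norm{A}\norm{B}$, and multiplication by an orthogonal projection does not increase it.

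\subsection{Existing estimators}
Let $P_Z=Z(Z'Z)^{-1}Z'$. Its diagonal entries $D_i\in[0,1]$ are the leverages, and $\sum_iD_i=K$. Put
\begin{equation*}
D=\operatorname{diag}(D_1,\dots,D_N),\qquad \omega=\frac{L+1}{N},\qquad \Delta=D-\omega I .
\end{equation*}
An $N\times N$ matrix $C$ defines the estimator $\hat\beta_C=(X'C'X)^{-1}X'C'y$. TSLS has $C=P_Z$. UOJIVE1 and UOJIVE2 have, respectively,
\begin{equation*}
C_1=(I-\Delta)^{-1}(P_Z-\Delta),\qquad C_2=P_Z-\Delta .
\end{equation*}
Subtracting $P_Z$ gives
\begin{equation}\label{eq difference}
C_1-P_Z=-(I-\Delta)^{-1}\Delta(I-P_Z),\qquad C_2-P_Z=-\Delta .
\end{equation}
When $\omega$ is replaced by $0$, the first identity is the familiar formula for leave-one-out fitted values.

\section{Asymptotic properties of the UOJIVEs}\label{sec asymptotic}
\subsection{Consistency and asymptotic normality under fixed $K$}

\begin{assumption}\label{regularity}
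$K$, $L$ and $\pi$ are fixed, and
\begin{equation*}
\frac1NZ'Z\to\Sigma_{ZZ},\qquad \frac1NZ'X\pto\Sigma_{ZX},\qquad \frac1{\sqrt N}Z'\epsilon\dto N(0,\sigma_\epsilon^2\Sigma_{ZZ}),
\end{equation*}
where $\Sigma_{ZZ}$ and $H=\Sigma_{ZX}'\Sigma_{ZZ}^{-1}\Sigma_{ZX}$ are invertible.
\end{assumption}

\begin{assumption}\label{design}
Either (a) $E\norm{Z_i'\epsilon_i}$ is bounded uniformly in $i$ and $N$, or (b) the rows of $Z$ are the first $N$ terms of a single sequence $Z_1,Z_2,\dots$.
\end{assumption}

Each of Wang's Theorems 6.1--6.4 assumes at least this much. Assumption \ref{regularity} is Wang's Assumption 1, with the existence of the two inverses made explicit. Wang's Assumptions 3 and 4 each require $E\norm{Z_i'\epsilon_i}^r$ to be finite for some $r>1$. Wang's Lemma A.2 treats that moment as one number common to all observations, which gives (a). Alternative (b) also covers unbounded instruments, including random ones that are conditioned on. I do not use Wang's other moment conditions, nor Wang's Assumption BA, which asks that $\max_iD_i\le1-m$ for some $m>0$ and all large $N$.

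\begin{lemma}\label{lemma close}
Under Assumptions \ref{regularity} and \ref{design}, $\max_iD_i\to0$ and $\norm{C_j-P_Z}\to0$ for $j=1,2$.
\end{lemma}

The lemma is a short deterministic calculation, given in Appendix \ref{proof close}.

\begin{theorem}\label{theorem main}
Under Assumptions \ref{regularity} and \ref{design}, for $C=C_1$ and for $C=C_2$,
\begin{equation*}
\hat\beta_C\pto\beta\qquad\text{and}\qquad\sqrt N(\hat\beta_C-\beta)\dto N(0,\sigma_\epsilon^2H^{-1}).
\end{equation*}
\end{theorem}

\begin{proof}
Let $A=(C-P_Z)'$. This matrix is nonrandom and $\norm{A}\to0$ by Lemma \ref{lemma close}. We have
\begin{equation*}
E\norm{A\epsilon}^2=\sigma_\epsilon^2\norm{A}^2\to0,\qquad E\norm{X}^2=\norm{Z\pi}^2+NE\norm{\eta_1}^2=O(N).
\end{equation*}
By the Cauchy--Schwarz and Markov inequalities,
\begin{equation}\label{eq key}
\norm{X'AX}\le\norm{A}\norm{X}^2=o_P(N),\qquad \norm{X'A\epsilon}\le\norm{X}\norm{A\epsilon}=o_P(\sqrt N).
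\end{equation}
Assumption \ref{regularity} gives $X'P_ZX/N\pto H$ and $X'P_Z\epsilon/\sqrt N\dto N(0,\sigma_\epsilon^2H)$. So $X'C'X$ is invertible with probability tending to one, and by Slutsky's theorem
\begin{equation*}
\sqrt N(\hat\beta_C-\beta)=\left(\frac{X'P_ZX}{N}+o_P(1)\right)^{-1}\left(\frac{X'P_Z\epsilon}{\sqrt N}+o_P(1)\right)\dto N(0,\sigma_\epsilon^2H^{-1}).
\end{equation*}
Consistency follows.
\end{proof}

This proves Wang's Theorems 6.1--6.4. The proof applies unchanged to every nonrandom $C$ with $\norm{C-P_Z}\to0$. Taking $\Delta=\lambda D$ with $0\le\lambda\le1$ covers JIVE1, JIVE2 and Wang's TSJI1 and TSJI2. For the k-class, $C=kP_Z+(1-k)I$ and $\norm{C-P_Z}=|k-1|\sqrt{N-K}$, so the classical condition is recovered exactly.

Lemma \ref{lemma close} shows that Assumption BA holds automatically here. This does not conflict with the poor performance of UOJIVE1 in Wang's outlier simulation, where $\Sigma_{ZZ}$ is singular. Appendix \ref{appendix scope} checks that nothing is lost through my formulation of the hypotheses. The result extends to unconditional i.i.d.\ sampling, and Assumption \ref{design} cannot simply be deleted.

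\subsection{Consistency of UOJIVE2 with many instruments}
Wang's Theorem 6.5 is a separate statement, obtained by citing Theorem 1 of \citet{hnwcs}. I include a direct proof so that all five of Wang's theorems are covered. It specializes the second-moment argument of \citet{chao} and \citet{hnwcs}, and I claim no new idea in it. The next assumption replaces the earlier conditions on the first stage and the errors.

\begin{assumption}\label{many}
$L$ is fixed, $K\ge1$ may grow, and $X=FS'+\eta$, where $F$ is $N\times L$, $S$ is $L\times L$ and invertible, and both are nonrandom. There are constants $m,c>0$ such that, for large $N$:
\begin{enumerate}
\item[(i)] $\max_iD_i\le1-m$;
\item[(ii)] the eigenvalues of $F'F$ lie in $[1/c,c]$, and $s=\norm{S^{-1}}$ satisfies $s^2\sqrt K\to0$;
\item[(iii)] the rows $(\epsilon_i,\eta_i)$ are independent with mean zero, and each entry has variance at most $c$;
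\item[(iv)] $\norm{(I-P_Z)F}\to0$.
\end{enumerate}
\end{assumption}

Parts (i)--(iv) follow from Assumptions 1--4 of \citet{hnwcs}, in that order. In their notation, $F$ has rows $z_i'/\sqrt n$, $S=S_n$ and $s=O(1/\mu_n)$.

\begin{theorem}\label{theorem many}
Under Assumption \ref{many}, $\hat\beta_{C_2}-\beta=O_P(s+s^2\sqrt K)=o_P(1)$.
\end{theorem}

The proof is in Appendix \ref{proof many}.

\section{Conclusion}\label{sec conclusion}
With a fixed number of instruments, both UOJIVEs perturb the TSLS projection by a matrix whose Frobenius norm vanishes. Their consistency and asymptotic normality then follow from the two inequalities in (\ref{eq key}). Under the hypotheses of these limit theorems, leverage does not distinguish the two estimators to first order.

\begin{appendices}

\section{Asymptotic proofs}
\subsection{Proof for Lemma \ref{lemma close}}\label{proof close}
First, $\max_{i\le N}\norm{Z_i}^2=o(N)$. Under Assumption \ref{design}(a), $\norm{Z_i}=E\norm{Z_i'\epsilon_i}/E|\epsilon_1|$ is bounded. Under (b), the averages $N^{-1}\sum_{i\le N}\norm{Z_i}^2$ converge, so $\norm{Z_i}^2=o(i)$, which gives the claim. Hence
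\begin{equation*}
\max_iD_i\le\norm{(Z'Z)^{-1}}\max_i\norm{Z_i}^2=O(1/N)\,o(N)\to0 .
\end{equation*}
Since $\sum_iD_i=K$,
\begin{equation*}
\norm{\Delta}\le\norm{D}+\omega\sqrt N\le\sqrt{K\max_iD_i}+\frac{L+1}{\sqrt N}\to0 .
\end{equation*}
Once $\norm{\Delta}\le1/2$, every diagonal entry of the diagonal matrix $I-\Delta$ is at least $1/2$. Then (\ref{eq difference}) gives $\norm{C_j-P_Z}\le2\norm{\Delta}$ for $j=1,2$. \qed

\subsection{Proof for Theorem \ref{theorem many}}\label{proof many}
Write $C=C_2$, which is symmetric, and let $u,v$ be any columns of $[\epsilon\ \ \eta]$, possibly equal. Since $\norm{CF}\le(2+\omega)\norm{F}$, we have $E\norm{F'Cv}^2\le c\norm{CF}^2=O(1)$. Next, with $P_{ij}$ denoting the entries of $P_Z$,
\begin{equation*}
u'Cv=\omega u'v+\sum_{i<j}P_{ij}(u_iv_j+u_jv_i).
\end{equation*}
The first term has expected absolute value at most $(L+1)c$. The terms of the sum have mean zero. They are uncorrelated, because among two distinct pairs some index occurs only once. The variance of the sum is therefore at most $4c^2\norm{P_Z}^2=4c^2K$, and $u'Cv=O_P(\sqrt K)$.

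For $\bar X=X(S')^{-1}=F+\eta(S')^{-1}$, these bounds give
\begin{equation*}
\bar X'C\bar X=F'CF+O_P(s+s^2\sqrt K),\qquad \bar X'C\epsilon=O_P(1+s\sqrt K).
\end{equation*}
By (i), (ii) and (iv), the smallest eigenvalue of $F'CF=F'(I-\Delta)F-F'(I-P_Z)F$ is at least $m/c-o(1)$. Also $s+s^2\sqrt K\to0$ by (ii). Thus $(\bar X'C\bar X)^{-1}$ exists with probability tending to one and is $O_P(1)$, and
\begin{equation*}
\hat\beta_C-\beta=(S')^{-1}(\bar X'C\bar X)^{-1}\bar X'C\epsilon=O_P(s+s^2\sqrt K),
\end{equation*}
as claimed. \qed

\section{Other sampling schemes}\label{appendix scope}
This appendix is not used in the proofs above.

\subsection{Random instruments without conditioning}
Suppose the rows $(Z_i,\epsilon_i,\eta_i)$ are i.i.d.\ with finite second moments and Assumption \ref{regularity} holds, with the first limit almost sure. The errors may now depend on $Z_i$. The argument for case (b) of Lemma \ref{lemma close} applies to almost every realization, so $A=(C_j-P_Z)'$ satisfies $\norm{A}\to0$ almost surely. The first bound in (\ref{eq key}) is unchanged, and $\norm{X'A\epsilon}\le\norm{X}\norm{A}\norm{\epsilon}=o_P(N)$ gives consistency.

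For normality, assume $E\norm{Z_i'\epsilon_i}^2<\infty$, which is weaker than Wang's Assumption 4. By (\ref{eq difference}), $\norm{A\epsilon}\le2\norm{\Delta\epsilon}\le2\norm{D\epsilon}+2\omega\norm{\epsilon}$ for large $N$. Here $\omega\norm{\epsilon}\pto0$ and
\begin{equation*}
\norm{D\epsilon}^2\le\Big(\max_iD_i\Big)\norm{(Z'Z)^{-1}}\sum_i\norm{Z_i'\epsilon_i}^2\pto0 .
\end{equation*}
So the second bound in (\ref{eq key}) holds, and the proof of Theorem \ref{theorem main} ends as before.

\subsection{Triangular arrays without a common moment bound}
Return to nonrandom $Z$, keep Assumption \ref{regularity} and drop Assumption \ref{design}. Wang's proofs do not cover this case.

For UOJIVE1, the conclusion of Theorem \ref{theorem main} survives under Assumption BA. The diagonal matrix $G=(I-\Delta)^{-1}\Delta$ has $\sum_i|G_{ii}|\le(K+L+1)/m$. By (\ref{eq difference}), $(C_1-P_Z)X=-GU$ with $U=(I-P_Z)\eta$, and $E\norm{U_i}^2=(1-D_i)E\norm{\eta_1}^2$. Hence
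\begin{equation*}
E\norm{U'GV}\le\sum_i|G_{ii}|\left(E\norm{\eta_1}^2\,E\norm{V_i}^2\right)^{1/2}.
\end{equation*}
This is $O(\sqrt N)$ for $V=X$ and $O(1)$ for $V=\epsilon$, which gives the orders required in (\ref{eq key}).

For UOJIVE2, the conclusion can fail. Take $K=2$, $L=1$, $\pi=(1,0)'$, $Z_1=(\sqrt N,0)$ and $Z_i=(0,1)$ for $i\ge2$. Let the errors be jointly normal with nonsingular covariance, and write $\sigma_\eta^2=E[\eta_1^2]$ and $\sigma_{\eta\epsilon}=E[\eta_1\epsilon_1]$. Assumption \ref{regularity} holds with $\Sigma_{ZZ}=I$ and $H=1$. The first row and column of $P_Z-D$ vanish, and its other off-diagonal entries equal $1/(N-1)$. Therefore, for $V=X$ or $V=\epsilon$,
\begin{equation*}
X'C_2V=\frac{1}{N-1}\Big(\sum_{i\ge2}\eta_i\sum_{i\ge2}V_i-\sum_{i\ge2}\eta_iV_i\Big)+\frac2NX'V .
\end{equation*}
Since $X'X/N\pto1+\sigma_\eta^2$ and $X'\epsilon/N\pto\sigma_{\eta\epsilon}$,
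\begin{equation*}
\hat\beta_{C_2}-\beta\dto\frac{\xi\zeta+\sigma_{\eta\epsilon}}{\xi^2+\sigma_\eta^2+2},
\end{equation*}
where $(\zeta,\xi)$ is distributed as $(\epsilon_1,\eta_1)$. The limit is nondegenerate, so UOJIVE2 is inconsistent in this design.

\end{appendices}

\end{document}
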